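# Safe Backup Policies under Persistent Model Uncertainty: Asymptotically Sharp Guarantees from Cost Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inhibitory control overrides a nominal policy with the help of a backup policy that minimizes a discounted safety cost. The existing safety proof for such backup policies applies if the dynamics are known or are redrawn at every step. We show that the resulting trajectory guarantee can fail completely if the dynamics are drawn once and then stay fixed, and we derive a guarantee for this case. The backup policy is re-optimized under the exact posterior, over an arbitrary policy class. We assume that one policy in the class satisfies a cost controllability bound for almost every model, with integrable, model-dependent constants. The probability of safety, taken over model and noise, is then at least the solution of a scalar recursion minus a buffered probability that does not grow with time. For large cost thresholds and zero initial cost, this is asymptotically the exact worst case of the controller, for all distributions of the constants apart from boundary cases. A risk-sensitive safety filter inherits the bound up to a chosen slack.

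## I. Introduction

People suppress a habitual response when they expect it to do harm, and they revise this expectation as they learn about their surroundings. Safety filters give a controller the first ability: a nominal input is applied only if it passes a safety test. This paper shows that the second ability matters for their guarantees as well.

A flexible way to obtain the test is to learn a backup policy and its value function by reinforcement learning (RL). Curi et al. [2] do this for the worst case over a confidence set of models. Lederer, Noorani, Baras and Hirche [1] instead average over a distribution of models. Their main theorem states that the minimizer of the expected discounted cost is probabilistically safe under a cost controllability assumption. A multi-agent version is given in [3]. Related assumptions yield stability of deterministic discounted optimal control [4], and recurrence for stochastic systems that are known up to small perturbations [5]. Once a drift inequality is available, finite-horizon safety follows from supermartingale bounds [6], [7].

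The argument of [1] applies Bellman's identity to the averaged value function, and [1], [3] multiply one-step probabilities computed under the prior. Both steps are justified if a new model is drawn at every time step. An unknown physical parameter, however, keeps its value, so the state becomes correlated with the model. This effect is known to make memoryless policies suboptimal in RL [8]. For fixed unknown models, one can validate a given certificate or controller on posterior samples [9], [10], or search for parameter-dependent certificates [11]. To our knowledge, it has not been determined what cost controllability guarantees for a cost-minimizing backup policy in this setting.

We answer this question through the following contributions.

- **Safety for a fixed unknown model.** We consider the backup policy that minimizes the posterior expected cost at the current state. If one policy is cost controllable for almost every model, with integrable constants, we obtain explicit safety bounds for every horizon. The condition that [1] imposes on the constants may fail for some models, and the price is the buffered probability of this failure. The averaged assumption of [1] suffices when the value functions of the models span a finite-dimensional space, with a sharp dependence of the horizon-independent term on the dimension.
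- **The exact worst case.** For large cost thresholds and zero initial cost, we determine the limit of the worst-case probability of safety of this controller. The result covers all distributions of the constants except for boundary cases, and it matches our bound.
- **Inhibition with a posterior risk test.** We give a risk-sensitive filter that is always feasible and satisfies the same bound, up to a slack chosen by the user.

Section II formalizes the problem and recalls the result of [1]. Section III contains the guarantees and their proofs. Section IV gives examples, including two which show that the result of [1] does not carry over unchanged. Section V concludes.

## II. Problem Statement

We consider the system
$$x_{k+1}=f(x_k,u_k,\omega_k) \tag{1}$$
with states $x_k\in\mathbb X\subset\mathbb R^{d_x}$, inputs $u_k\in\mathbb U\subset\mathbb R^{d_u}$ and a given initial state $x_0$.

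**Assumption 1.** The function $f$ is drawn once from a known distribution $\mathcal F$. Given $f$ and the past, the noise $\omega_k$ has distribution $\rho(x_k)$.

A model that is redrawn at every step is a special case. The draw is then part of $\omega_k$, and $\mathcal F$ is a point mass.

The input $u_k$ may depend on the information $\mathcal I_k=\sigma(x_0,\dots,x_k)$. We write $\mathbb E_k$ and $\mathbb P_k$ for expectation and probability given $\mathcal I_k$, and $\mathcal F_k$ for the posterior of $f$. Relations between random variables hold almost surely, and $y_+=\max\{y,0\}$. The risk operator is $\mathbb R_\beta[C]=\beta^{-1}\log\mathbb E[e^{\beta C}]$ for $\beta>0$, and $\mathbb R_{\beta,k}$ is its version with $\mathbb E_k$. We fix a class $\Pi$ of state feedbacks $\pi:\mathbb X\to\mathbb U$. Models and policies are indexed by standard Borel spaces, and all maps are jointly measurable.

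The state space is split into $\mathbb X_{\rm safe}$ and $\mathbb X_{\rm unsafe}$. We want to bound
$$P_{\rm safe}(K)=\mathbb P(x_k\in\mathbb X_{\rm safe}\ \text{ for } k=0,\dots,K),$$
where the probability is over $f$ and the noise. The constraint is encoded by a cost $c\ge0$ with $c\ge\hat c>0$ on $\mathbb X_{\rm unsafe}$. For a discount factor $\gamma\in(0,1)$, let $H=1/(1-\gamma)$ and
$$V^f_\pi(x)=\mathbb E_\omega\Big[\sum_{k=0}^\infty\gamma^kc(x_k)\Big],\qquad V_\pi(x)=\mathbb E_f[V^f_\pi(x)], \tag{2}$$
where the trajectory starts at $x$ and follows $f$ and $\pi$.

In [1], a feedback is called $\delta$-safe on $\mathbb V\subseteq\mathbb X_{\rm safe}$ if $\mathbb P(f(x,\pi(x),\omega)\in\mathbb V)\ge1-\delta$ for every $x\in\mathbb V$, with $f\sim\mathcal F$. Theorem 1 of [1] assumes a policy $\tilde\pi$ with
$$V_{\tilde\pi}(x)\le\theta_1c(x)+\theta_2\qquad\forall x\in\mathbb X, \tag{3}$$
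a lower bound $V_\pi\ge\theta_3c+\theta_4$ for all policies, and conditions on the constants that combine to
$$\theta_1/H+\theta_2/\bar\xi<1,\qquad \bar\xi=\theta_3\hat c+\theta_4. \tag{4}$$
It concludes that the minimizer of $\mathbb E_x[V_\pi(x)]$ is $\delta^*$-safe on a sublevel set of its value function. The number $\delta^*<1$ is defined implicitly through a condition $\mathbb R_\beta[V_\pi(x^+)]\le\xi<\bar\xi$ on the next state $x^+$.

If $\mathcal F$ is a point mass, $\delta$-safety gives $P_{\rm safe}(K)\ge(1-\delta)^K$ for $x_0\in\mathbb V$. For general $\mathcal F$, all these hypotheses can hold while the minimizer has $P_{\rm safe}(2)=0$ (Example 1). Moreover, (3) and (4) are compatible with certain failure under every controller (Example 2). We therefore state controllability model by model.

**Assumption 2.** There are $\tilde\pi\in\Pi$ and integrable functions $\vartheta_1(f)\ge1$, $\vartheta_2(f)\ge0$ such that, for almost every $f$,
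$$V^f_{\tilde\pi}(x)\le\vartheta_1(f)c(x)+\vartheta_2(f)\qquad\forall x\in\mathbb X. \tag{5}$$

For a point mass, this is (3) with $\theta_1\ge1$, which the proof in [1] also uses. The functions $\vartheta_i$ may be unbounded, and $\tilde\pi$ need not stabilize every model. Our controllers use neither $\tilde\pi$ nor the $\vartheta_i$.

## III. Inhibitory Control with a Fixed Unknown Model

Section III-A expresses the state constraints through posterior costs. Section III-B proves safety of the resulting backup policy, and Section III-C shows that the bound is asymptotically exact. The safety filter follows in Section III-D.

### A. State Constraints as Conditions on Posterior Costs

At time $k$, we select
$$\pi_k\in\operatorname*{arg\,min}_{\pi\in\Pi}J_k(\pi),\qquad J_k(\pi)=\int V^f_\pi(x_k)\,\mathcal F_k(\mathrm df), \tag{6}$$
and put $V_k=J_k(\pi_k)$. We assume throughout that a measurable minimizer exists, as it does for finite $\Pi$. The *backup controller* is $u_k=\pi_k(x_k)$.

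Problem (6) is the RL problem of [1], posed at the current state and under the posterior. It does not plan for future observations of the model, which is the principle of open-loop feedback control [12].

From now on, $\bar\xi>0$ is any constant such that $V^f_\pi\ge\bar\xi$ on $\mathbb X_{\rm unsafe}$ for all $f$ and $\pi\in\Pi$. The value $\hat c$ is always admissible. So is $\theta_3\hat c+\theta_4$ if the lower bound of [1] holds for every model. Thus $V_k<\bar\xi$ implies $x_k\in\mathbb X_{\rm safe}$. The next lemma replaces Bellman's identity.

**Lemma 1.** Under Assumptions 1 and 2, and for any $\mathcal I_k$-measurable inputs $u_k$,
$$V_k\le\mathbb E_k[\vartheta_1]\,c(x_k)+\mathbb E_k[\vartheta_2], \tag{7}$$
$$\mathbb E_k[V_{k+1}]\le\mathbb E_k[V^f_{\pi_k}(x_{k+1})]. \tag{8}$$
On the event $u_k=\pi_k(x_k)$, we also have
$$c(x_k)+\gamma\,\mathbb E_k[V_{k+1}]\le V_k. \tag{9}$$

*Proof.* Integrating (5) against $\mathcal F_k$ and using $V_k\le J_k(\tilde\pi)$ gives (7). Since $\pi_k$ and $x_{k+1}$ are $\mathcal I_{k+1}$-measurable,
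$$V_{k+1}\le J_{k+1}(\pi_k)=\mathbb E_{k+1}[V^f_{\pi_k}(x_{k+1})].$$
The tower property yields (8). For a fixed model and a fixed feedback, Bellman's identity is valid. If $u_k=\pi_k(x_k)$, it reads
$$V^f_{\pi_k}(x_k)=c(x_k)+\gamma\,\mathbb E[V^f_{\pi_k}(x_{k+1})\mid f,\mathcal I_k].$$
Applying $\mathbb E_k$ and then (8) proves (9). ∎

The coefficients in (7) are martingales, and unfavorable observations can make them large. We control this through their upper tails. For an integrable random variable $X\ge0$, let $Q_X$ be a nonincreasing function on $(0,1)$ that has the law of $X$ under the uniform distribution. Define
$$G_X(s)=\int_0^sQ_X(z)\,\mathrm dz,\qquad \bar p(X)=\sup\{s\in(0,1]:G_X(s)>s\}, \tag{10}$$
with $\sup\emptyset=0$.

The function $G_X$ is continuous, nondecreasing and concave, with $G_X(0)=0$. Hence $G_X(s)/s$, the mean of the worst fraction $s$ of outcomes, is nonincreasing. The number $\bar p(X)$ is the buffered probability that $X$ exceeds $1$ [13], [14].

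The following facts are classical. In particular, (b) is the Hardy–Littlewood bound for martingale maxima [15], [16].

**Lemma 2.**

(a) $G_X(s)=\max\{\mathbb E[XY]:0\le Y\le1,\ \mathbb E[Y]=s\}$.

(b) $\mathbb P(\mathbb E_k[X]>1\text{ for some }k)\le\bar p(X)$.

(c) If $X\le1$, then $\bar p(X)=0$. If $X\ge a$ for some $a<1$, then $\bar p(X)\le(\mathbb E[X]-a)/(1-a)$. For every $\beta>0$, $\bar p(X)\le\exp(\beta(\mathbb R_\beta[X]-1))$.

*Proof.* (a) The cases $s\in\{0,1\}$ are trivial. Otherwise, let $q=Q_X(s)$. Then $XY\le qY+(X-q)_+$, and the right side has mean $G_X(s)$. Equality holds for $Y=\mathbf 1_{\{X>q\}}+r\mathbf 1_{\{X=q\}}$, with $r\in[0,1]$ chosen so that $\mathbb E[Y]=s$.

(b) Let $\sigma$ be the first $k$ with $\mathbb E_k[X]>1$, and suppose that $s=\mathbb P(\sigma<\infty)>0$. By (a),
$$G_X(s)\ge\mathbb E[X\mathbf 1_{\{\sigma<\infty\}}]=\sum_k\mathbb E\big[\mathbb E_k[X]\mathbf 1_{\{\sigma=k\}}\big]>s.$$

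(c) The first claim is immediate. The second follows from $G_X(s)\le\mathbb E[X]-a(1-s)$. The third follows from Jensen's inequality on $(0,s)$, which gives $\mathbb E[e^{\beta X}]\ge s\,e^{\beta G_X(s)/s}$. ∎

### B. Safe Backup Policies via Posterior Cost Minimization

Two functions of the model determine our guarantee:
$$Z=\frac{\vartheta_1}{H}+\frac{\vartheta_2}{\bar\xi},\qquad \lambda=\phi\Big(\frac{\vartheta_2}{\bar\xi}\Big). \tag{11}$$
Here
$$\phi(y)=\frac{y}{(H-1)(1-y)}\quad\text{for }0\le y\le\gamma,\qquad \phi(y)=1+\frac{y-\gamma}{\gamma(1-\gamma)}\quad\text{for }y>\gamma.$$
The second piece is the tangent of the first at $\gamma$. Thus $\phi$ is convex and increasing, and $\phi(y)\le y/(\gamma(1-\gamma))$. The variable $Z$ is the left side of (4) for the true model, and $\lambda$ plays the role of a failure rate per step.

**Theorem 1.** Under Assumptions 1 and 2, the backup controller has the following properties.

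(i) On the event $\{V_k\le\bar\xi,\ \mathbb E_k[Z]<1\}$,
$$\mathbb P_k(V_{k+1}\ge\bar\xi)\le\delta_k:=1-\frac{1-\mathbb E_k[Z]}{\gamma\,\mathbb E_k[\vartheta_1]}<1,$$
and for every $\beta>0$,
$$\mathbb R_{\beta,k}[\min\{V_{k+1},\bar\xi\}]\le\bar\xi+\frac1\beta\log\big(\delta_k+(1-\delta_k)e^{-\beta\bar\xi}\big)<\bar\xi.$$

(ii) For every $K$,
$$P_{\rm safe}(K)\ge S_K-\bar p(Z), \tag{12}$$
where $S_0=(1-V_0/\bar\xi)_+$ and $S_{k+1}=(S_k-G_\lambda(S_k))_+$.

(iii) For every $K$,
$$1-P_{\rm safe}(K)\le\bar p(\vartheta_1/H)+\frac1{\bar\xi}\Big(V_0+\frac{K\,\mathbb E[\vartheta_2]}{H-1}\Big). \tag{13}$$

*Discussion.* Suppose first that $\mathcal F$ is a point mass and that $\Pi$ contains a policy that is optimal at every state. We may take $\pi_k$ to be this policy, and $Z<1$ is exactly (4). Part (i) then gives $\delta$-safety on $\{V_\pi<\bar\xi\}$ with an explicit $\delta$, and it gives the risk condition for every $\beta$. The truncation at $\bar\xi$ avoids the exponential moments that the proof in [1] needs implicitly. Where such moments exist, the Chernoff bound of [1] remains available and may be smaller than $\delta_k$. Part (ii) reduces to $P_{\rm safe}(K)\ge S_0(1-\lambda)^K$, a bound of Kushner's type [6].

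The main content of the theorem concerns general $\mathcal F$, where model uncertainty has two separate effects. First, the posterior may come to violate (4) on average. This costs $\bar p(Z)$ once, whatever the horizon. By Lemma 2(c), the cost vanishes if (4) holds for every model, and it never exceeds $\exp(\beta(\mathbb R_\beta[Z]-1))$. Second, the models that have not yet failed may be those with the largest failure rates. This is why the recursion contains $G_\lambda(S_k)$ in place of $\mathbb E[\lambda]S_k$. Theorem 2 shows that both effects occur.

The theorem does not require a policy that is optimal at all states, so $\Pi$ may be a restricted parametric class. Exact minimization can also be relaxed. The proof only uses that $J_k(\pi_k)$ is at most $J_k(\tilde\pi)$ and, for $k\ge1$, at most $J_k(\pi_{k-1})$.

*Proof.* We first turn Lemma 1 into three drift inequalities, one for each part of the theorem.

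**Lemma 3.** Let $v=V_k/\bar\xi$ and $v^+=\mathbb E_k[V_{k+1}]/\bar\xi$. On the event $\{u_k=\pi_k(x_k),\ v\le1\}$:

(a) If $\mathbb E_k[Z]<1$, then $v^+\le\delta_k$.

(b) If $\mathbb E_k[Z]\le1$, then $1-v^+\ge(1-\mathbb E_k[\lambda])(1-v)$.

(c) If $\mathbb E_k[\vartheta_1]\le H$, then $v^+\le v+\mathbb E_k[\vartheta_2]/((H-1)\bar\xi)$.

*Proof.* Put $\Theta=\mathbb E_k[\vartheta_1]\ge1$, $y=\mathbb E_k[\vartheta_2]/\bar\xi$ and $\tilde c=c(x_k)/\bar\xi$. Inequalities (7) and (9) become
$$v\le\Theta\tilde c+y,\qquad \gamma v^+\le v-\tilde c.$$

(a) Eliminating $\tilde c$ and using $v\le1$ gives
$$\gamma v^+\le\Big(1-\frac1\Theta\Big)v+\frac y\Theta\le1-\frac{1-y}\Theta=\gamma\delta_k.$$

(b) The hypothesis says that $\Theta\le H(1-y)$. Since $\Theta\ge1$, it follows that $y\le\gamma$. It also follows that $\tilde c\ge(1-\gamma)(v-y)/(1-y)$. Therefore,
$$\gamma(1-v^+)\ge\gamma-v+\frac{(1-\gamma)(v-y)}{1-y}=\frac{(\gamma-y)(1-v)}{1-y}=\gamma(1-\phi(y))(1-v).$$
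Jensen's inequality gives $\phi(y)\le\mathbb E_k[\lambda]$.

(c) We have $\gamma(v^+-v)\le v/H-\tilde c\le(\Theta/H-1)\tilde c+y/H\le y/H$, and $\gamma H=H-1$. ∎

It remains to accumulate these inequalities up to the first time at which their hypotheses fail.

*Proof of Theorem 1.* (i) The first claim follows from Lemma 3(a) and Markov's inequality. For the second, apply the convexity bound
$$e^{\beta w}\le1+(w/\bar\xi)(e^{\beta\bar\xi}-1),\qquad 0\le w\le\bar\xi,$$
to $w=\min\{V_{k+1},\bar\xi\}$, whose conditional mean is at most $\delta_k\bar\xi$.

(ii) Let $\tau$ be the first $k$ with $V_k\ge\bar\xi$, and let $\sigma$ be the first $k$ with $\mathbb E_k[Z]>1$. Put $T=\min\{\tau,\sigma\}$ and
$$Y_k=\big(1-V_{\min\{k,T\}}/\bar\xi\big)_+\in[0,1].$$
On $\{k<T\}$, we have $Y_{k+1}\ge1-V_{k+1}/\bar\xi$, so Lemma 3(b) gives
$$\mathbb E_k[Y_{k+1}]\ge(1-\mathbb E_k[\lambda])\,Y_k. \tag{14}$$
On $\{k\ge T\}$, (14) holds because $Y_{k+1}=Y_k$. Since $Y_k$ is $\mathcal I_k$-measurable, taking expectations and using Lemma 2(a) yields
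$$\mathbb E[Y_{k+1}]\ge\mathbb E[Y_k]-\mathbb E[\lambda Y_k]\ge\mathbb E[Y_k]-G_\lambda(\mathbb E[Y_k]).$$
The map $s\mapsto(s-G_\lambda(s))_+$ is convex, nonnegative and zero at $0$, hence nondecreasing on $[0,1]$. As $Y_0=S_0$ and $Y_k\ge0$, induction gives $\mathbb E[Y_K]\ge S_K$.

If $\sigma=\infty$ and $\tau\le K$, then $Y_K=0$. Consequently,
$$\mathbb E[Y_K]\le\mathbb P(\tau>K)+\mathbb P(\sigma<\infty). \tag{15}$$
The first term is at most $P_{\rm safe}(K)$. The second is at most $\bar p(Z)$ by Lemma 2(b).

(iii) Let $\sigma$ now be the first $k$ with $\mathbb E_k[\vartheta_1]>H$, and define $T$ and $Y_k$ as before. Lemma 3(c) gives
$$\mathbb E[Y_{k+1}]\ge\mathbb E[Y_k]-\frac{\mathbb E[\vartheta_2]}{(H-1)\bar\xi}.$$
Sum over $k$, and apply (15) and Lemma 2(b) with $X=\vartheta_1/H$. ∎

For many model classes, Assumption 2 follows from the averaged condition (3) of [1].

**Corollary 1.** Let Assumption 1 hold, and let $\tilde\pi\in\Pi$ satisfy (3) with $\theta_1\ge1$ and $\theta_2>0$. Suppose that
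$$V^f_{\tilde\pi}(x)-c(x)=a(f)^\top\psi(x)\qquad\forall f,x \tag{16}$$
for measurable maps $a,\psi$ with values in $\mathbb R^D$. Then the backup controller satisfies
$$1-P_{\rm safe}(K)\le D\,\frac{\theta_1-1}{H-1}+\frac1{\bar\xi}\Big(\theta_1c(x_0)+\theta_2+\frac{KD\theta_2}{H-1}\Big). \tag{17}$$
If $\mathcal F$ is uniform on $m$ models, then (16) holds with $D=m$, and the first term can be omitted whenever $m(\theta_1-1)\le H-1$.

*Proof.* We use a barycentric spanner [17]. Put $w=(\theta_1-1)c+\theta_2>0$. Let $\mathcal N$ be the subspace of vectors $v$ with $a^\top v=0$ almost surely. Then $a\in\mathcal N^\perp$ outside a single null set of models. Let $v(x)$ be the projection of $\psi(x)/w(x)$ onto $\mathcal N^\perp$. Outside the null set, for all $x$,
$$a(f)^\top v(x)=\big(V^f_{\tilde\pi}(x)-c(x)\big)/w(x)\ge0.$$
By (3), this quantity has mean at most $1$. Hence $v\mapsto\mathbb E|a^\top v|$ is a norm on the span of the vectors $v(x)$, and the closure $C$ of $\{v(x):x\in\mathbb X\}$ is a compact subset of its unit ball.

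Let $d\le D$ be the dimension of this span. Choose $v_1,\dots,v_d\in C$ with the largest absolute determinant. By Cramer's rule, every $v(x)$ is a combination of the $v_i$ with coefficients in $[-1,1]$. Thus $a^\top v(x)\le\kappa:=\sum_i|a^\top v_i|$ for all $x$, and $\mathbb E[\kappa]\le D$.

Assumption 2 therefore holds with $\vartheta_1=1+\kappa(\theta_1-1)$ and $\vartheta_2=\kappa\theta_2$. Now (17) follows from (13), from $V_0\le V_{\tilde\pi}(x_0)$, and from Lemma 2(c) applied to $\vartheta_1/H\ge1/H$.

For $m$ equally likely models, (16) holds with $a(f)$ the unit vector indexing $f$. A nonnegative function of the model is then at most $m$ times its mean, so we may take $\kappa\equiv m$. The stated condition gives $\vartheta_1\le H$, and hence $\bar p(\vartheta_1/H)=0$. ∎

Besides finite ensembles, (16) covers linear models with additive i.i.d. zero-mean noise, a quadratic cost and a linear $\tilde\pi$. In that case $D\le d_x(d_x+1)/2+1$.

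### C. The Worst-Case Probability of Safety

We now show that (12) cannot be improved asymptotically. Fix $\gamma$ and two distributions with finite means, $\nu_1$ on $[1,\infty)$ and $\nu_2$ on $[0,\infty)$. Consider all problems with cost threshold $\hat c$ and $c(x_0)=0$ that satisfy Assumptions 1 and 2 with $\vartheta_i\sim\nu_i$. Let $P_{\min}(K,\hat c)$ be the infimum of $P_{\rm safe}(K)$ under the backup controller over these problems. We abbreviate $Q_i=Q_{\vartheta_i}$, $G_i=G_{\vartheta_i}$ and $p_\infty=\bar p(\vartheta_1/H)$.

**Theorem 2.** Assume $\nu_1(\{H\})=0$ and $\nu_2(\{0\})<1$. Let $\hat c\to\infty$ and $K\to\infty$ such that
$$\frac K{\log\hat c}\to\infty,\qquad\frac{K}{(H-1)\hat c}\to t\in[0,\infty).$$
Then
$$P_{\min}(K,\hat c)\to\big(S(t)-p_\infty\big)_+, \tag{18}$$
where $S$ is the unique solution of
$$\dot S=-G_2(S),\qquad S(0)=1. \tag{19}$$
The limit is approached by noise-free systems with two inputs.

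*Discussion.* The tail of $\vartheta_1$ determines a loss that can be incurred within $O(\log\hat c)$ steps. The tail of $\vartheta_2$ determines the decay over horizons of order $\hat c$. For constants $\vartheta_1<H$ and $\vartheta_2=\theta_2$, the limit is $e^{-\theta_2t}$. In general it is not exponential, and it reaches zero at a finite $t$ whenever $p_\infty>0$.

The theorem describes the cost-minimizing rule (6). It does not assert that this rule is the safest of all controllers.

*Proof.* We first identify (19) as the limit of the recursion in Theorem 1. We then construct systems that follow this recursion.

**Lemma 4.** Equation (19) has a unique solution with values in $[0,1]$. Let $h_n\downarrow0$, and let $g_n\ge0$ with $g_n(0)=0$ converge to $G_2$ uniformly on $[0,1]$. Let $s^n_0\in[0,1]$ tend to $1$, and put $s^n_{k+1}=(s^n_k-h_ng_n(s^n_k))_+$. If $k_nh_n\to t$, then $s^n_{k_n}\to S(t)$.

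*Proof.* Extend $G_2$ and $g_n$ by zero to negative arguments. Since $G_2$ is nondecreasing, the squared distance between two solutions of (19) is nonincreasing, which gives uniqueness. A solution cannot become negative, because $G_2$ vanishes on $(-\infty,0]$.

Run the recursion without the positive part. The positive parts of its iterates are the $s^n_k$. The linear interpolants of these iterates on the grid $h_n\mathbb N_0$ are uniformly Lipschitz. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence that converges locally uniformly. As $G_2$ is continuous and $g_n\to G_2$ uniformly, the limit satisfies $S(t)=1-\int_0^tG_2(S(r))\,\mathrm dr$. This proves existence, and uniqueness gives convergence of the whole sequence. ∎

**Lemma 5.** In the setting of Theorem 2, let $\eta\in(0,1/2)$. Let $p\in(0,p_\infty)$, or $p=0$ if $p_\infty=0$. There are admissible noise-free problems with two inputs for which
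$$P_{\rm safe}(K)\to\big(S((1-2\eta)t)-p\big)_+.$$

*Proof.* **Parameters.** Choose $\Lambda\in(1,1/\gamma)$ and $\epsilon>0$, independent of $\hat c$, and put $M=1/(1-\gamma\Lambda)$. If $p=0$, any choice will do. If $p>0$, then $G_1(p)/p>H$ and $G_2(p)>0$, so we can require
$$M<G_1(p)/p,\qquad p\,\epsilon M\le\eta\,G_2(p). \tag{20}$$
The second inequality is also true for $p=0$.

Let $L$ be the least integer with $\epsilon\Lambda^L\ge\hat c$, and let $N=K-L-1$. Then $L=O(\log\hat c)$, and $L,N\ge1$ for large $\hat c$. Define
$$h=\frac{1-2\eta}{(H-1)\hat c},\qquad s_0=1,\qquad s_{k+1}=(s_k-hG_2(s_k))_+,\qquad z_k=\max\{s_k,p\}.$$
The sequence $z_k$ is nonincreasing, and $z_k-z_{k+1}\le hG_2(z_k)$.

**States.** The state space consists of

- a ray of states $r(y)$, $y\ge0$, with cost $y$;
- isolated states $a_0,\dots,a_N$ with cost $0$, where $x_0=a_0$;
- isolated states $b_0,\dots,b_{L-1}$ with $c(b_\ell)=\epsilon\Lambda^\ell$.

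We set $b_L=r(\epsilon\Lambda^L)$. A state is unsafe if and only if its cost is at least $\hat c$.

**Dynamics.** The models are indexed by $z$, uniform on $(0,1)$, and $\mathbb U=\{0,1\}$. Every model maps the ray to $r(0)$. At an isolated state $x$, input $0$ leads to
$$r\Big(\frac{(Q_1(z)-1)c(x)+Q_2(z)}{\gamma}\Big).$$
Input $1$ acts as follows.

- For $k<N$, it maps $a_k$ to $a_{k+1}$ if $z\le z_{k+1}$, and to $r(\hat c)$ otherwise.
- It maps $a_N$ to $b_0$ if $z\le p$, and to $r(0)$ otherwise.
- For $\ell<L$, it maps $b_\ell$ to $b_{\ell+1}$.

The state space embeds in $\mathbb R^2$, and every model is continuous. Let $\Pi$ be any finite class containing the constant policies $\pi^0\equiv0$ and $\pi^1\equiv1$.

Under model $z$, every policy that applies input $0$ at an isolated state $x$ has value $Q_1(z)c(x)+Q_2(z)$ there. On the ray, every value equals the cost. Hence Assumption 2 holds with $\tilde\pi=\pi^0$ and $\vartheta_i=Q_i(z)\sim\nu_i$.

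**Behavior of the controller.** We show by induction over time that input $1$ is applied at every isolated state that is reached. If $a_k$ has been reached in this way, then $z_k>0$ and the posterior is uniform on $(0,z_k)$. Every policy with $\pi(a_k)=0$ then has $z_kJ_k(\pi)=G_2(z_k)$. On the other hand,
$$\begin{aligned}z_kJ_k(\pi^1)&\le\sum_{i=k}^{N-1}\gamma^{i-k+1}\hat c\,(z_i-z_{i+1})+p\,\epsilon M\\&\le(H-1)\hat c\,h\,G_2(z_k)+\eta\,G_2(p)\\&\le(1-\eta)\,G_2(z_k).\end{aligned}$$
Since $G_2(z_k)>0$, every minimizer in (6) applies input $1$.

At $b_\ell$ with $\ell<L$, the posterior is uniform on $(0,p)$. A policy with $\pi(b_\ell)=0$ has posterior cost at least $c(b_\ell)G_1(p)/p$. The posterior cost of $\pi^1$ is at most $c(b_\ell)M$, which is smaller by (20). So input $1$ is applied again.

**Outcome.** Models with $z>z_N$ reach $r(\hat c)$ by time $N$. Models with $z\le p$ reach the unsafe state $b_L$ at time $K$. All other models remain safe. Thus $P_{\rm safe}(K)=z_N-p=(s_N-p)_+$. Since $Nh\to(1-2\eta)t$, Lemma 4 completes the proof. ∎

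*Proof of Theorem 2.* Letting $\eta\to0$ and $p\to p_\infty$ in Lemma 5 gives $\limsup P_{\min}\le(S(t)-p_\infty)_+$.

For the lower bound, we apply (12) with $\bar\xi=\hat c$ and estimate both terms uniformly over the admissible problems.

By (7), $V_0\le\mathbb E[\vartheta_2]$. The recursion for $S_k$ is monotone, so we may start it at $(1-\mathbb E[\vartheta_2]/\hat c)_+$. Put $h=1/((H-1)\hat c)$. Then $\phi(Q_2/\hat c)/h$ converges to $Q_2$ pointwise and is bounded by $H^2Q_2$. By dominated convergence, $G_\lambda/h\to G_2$ uniformly. Lemma 4 gives $\liminf S_K\ge S(t)$.

It remains to show that $\limsup\bar p(Z)\le p_\infty$. This is trivial if $p_\infty=1$. Otherwise, let $s\in(p_\infty,1]$, so that $G_1(s)\le Hs$. If equality held, monotonicity of $G_1(r)/r$ would force $G_1(r)=Hr$ on $(p_\infty,s]$. Then $\nu_1$ would have an atom at $H$, which is excluded. Hence $G_1(s)<Hs$, and Lemma 2(a) gives
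$$G_Z(s)\le G_1(s)/H+\mathbb E[\vartheta_2]/\hat c<s$$
for large $\hat c$. As $G_Z(r)/r$ is nonincreasing, $\bar p(Z)\le s$. Letting $s\downarrow p_\infty$ proves (18). ∎

### D. Risk-Sensitive Inhibitory Control under the Posterior

Let $\pi^*$ be a nominal policy. Fix a risk parameter $\beta>0$ and a slack $\lambda_0\in[0,1]$. We call an input $u$ *admissible* at time $k$ if $u=\pi_k(x_k)$ or
$$\mathbb R_{\beta,k}\big[V^f_{\pi_k}(f(x_k,u,\omega_k))\big]\le V_k+\lambda_0(\bar\xi-V_k). \tag{21}$$
This is a risk-sensitive barrier condition in the style of [1], [3], with two changes. The risk is evaluated under the posterior, and the same model $f$ appears in the transition and in the value function.

> **Algorithm 1: Inhibitory control with a fixed unknown model**
>
> For $k=0,1,\dots$:
> 1. Compute $\pi_k$ and $V_k$ from (6).
> 2. Apply an admissible input, chosen close to $\pi^*(x_k)$.
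> 3. Observe $x_{k+1}$ and update the posterior.

Step 2 is always feasible, since the backup input is admissible.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let the inputs be admissible and $\mathcal I_k$-measurable. Then (12) holds with $\lambda$ replaced by $\max\{\lambda,\lambda_0\}$. Moreover, whenever $u_k$ satisfies (21),
$$\mathbb P_k(x_{k+1}\in\mathbb X_{\rm unsafe})\le\exp\big(-\beta(1-\lambda_0)(\bar\xi-V_k)\big).$$

*Proof.* Consider the event $\{k<T\}$ from the proof of Theorem 1(ii). If $u_k=\pi_k(x_k)$, Lemma 3(b) applies. Otherwise, (8), Jensen's inequality and (21) give
$$1-\mathbb E_k[V_{k+1}]/\bar\xi\ge(1-\lambda_0)(1-V_k/\bar\xi).$$
In both cases, (14) holds with $\max\{\lambda,\lambda_0\}$ in place of $\lambda$. The rest of that proof is unchanged.

If $x_{k+1}$ is unsafe, then $V^f_{\pi_k}(x_{k+1})\ge\bar\xi$. The last claim therefore follows from (21) and the exponential Markov inequality, as in [1, Prop. 1]. ∎

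## IV. Examples

The first two examples explain why both the controller and the assumption differ from those of [1]. The other two evaluate our bounds in closed form.

**Example 1 (the prior-optimal feedback can fail surely).** Let $0<\theta_2<\gamma\hat c$, and take $m\ge2\hat c/\theta_2$ equally likely noise-free models. The states $x_0,a_1,\dots,a_m,o$ have cost $0$. A safe state $e$ has cost $\theta_2/\gamma$, and the only unsafe state $e'$ has cost $\hat c$.

Model $j$ maps $x_0$ to $a_j$. At $a_i$, input $0$ leads to $e$, while input $1$ leads to $e'$ if $i=j$ and to $o$ otherwise. The states $e,e',o$ lead to $o$. The policy $\tilde\pi\equiv0$ satisfies $V^f_{\tilde\pi}\le c+\theta_2$ for every model. So (3), (4) and (5) hold, with $\theta_1=\theta_3=1$ and $\theta_4=0$.

Now minimize $\mathbb E_x[V_\pi(x)]$ over all feedbacks, with $x$ uniform on the states. The input at $a_i$ contributes $\theta_2(1+\gamma/m)$ to $\sum_xV_\pi(x)$ if it is $0$. It contributes $\gamma(1+\gamma)\hat c/m<\theta_2$ if it is $1$. The minimizer therefore applies input $1$ at every $a_i$. It is $(1/m)$-safe on $\mathbb X_{\rm safe}$, yet from $x_0$ every model reaches $e'$ in two steps.

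The backup controller (6), with $\Pi$ the class of all feedbacks, knows the model upon reaching $a_j$. It applies input $0$ and remains safe forever.

**Example 2 (the factor $D$ is necessary).** Let $1<\theta_1<H$ and $\theta_2>0$. Take $D$ models of probability $q$ each, where $Dq\le1$ and $q<(\theta_1-1)/(H-1)$. One further model carries the remaining probability. Choose $\Lambda\in(1,1/\gamma)$ and $\epsilon>0$ such that $M=1/(1-\gamma\Lambda)$ satisfies $q(M-1)\le\theta_1-1$ and $\epsilon M\le\theta_2$.

The states are $x_0$ and $o$, both of cost $0$, and $b^j_\ell$ of cost $\epsilon\Lambda^\ell$ for $1\le j\le D$ and $0\le\ell\le L$. Here $L$ is as in Lemma 5, and the states $b^j_L$ are the unsafe ones. The input has no effect. Model $j\le D$ follows $x_0\to b^j_0\to\dots\to b^j_L$, and all other transitions lead to $o$.

Then $V_\pi(x_0)\le\epsilon M\le\theta_2$ and $V_\pi(b^j_\ell)\le(1+q(M-1))c(b^j_\ell)\le\theta_1c(b^j_\ell)$. So (3) holds, and (4) holds for large $\hat c$. Condition (16) holds with dimension $D$, since $V^f_\pi=c$ for the additional model.

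Every controller fails with probability $Dq$ by time $K=L+1=O(\log\hat c)$. For this $K$, the second term of (17) vanishes as $\hat c\to\infty$. Hence the first term, capped at $1$, cannot be reduced by any controller. With $D=m$ and $q=1/m$, failure is certain as soon as $m(\theta_1-1)>H-1$. The ensemble threshold in Corollary 1 is therefore exact.

**Example 3 (an uncertain linear system).** Let $x_{k+1}=ax_k+u_k+\omega_k$ with $a$ uniform on $[0,2]$, $x_0=0$ and i.i.d. noise with $\mathbb E|\omega_k|=\mu$. Take $c(x)=|x|$, and suppose that $\Pi$ contains $\tilde\pi(x)=-x$. Summing a geometric series gives (5) with
$$\vartheta_1=\frac1{1-\gamma|a-1|},\qquad\vartheta_2=(H-1)\mu\,\vartheta_1.$$
For every $\hat c$, these constants violate (4) with positive probability if $\mu>0$. However, $\vartheta_1\le H$ and $\mathbb E[\vartheta_1]=\gamma^{-1}\log H$. Thus (13) gives
$$1-P_{\rm safe}(K)\le\frac{\mu\,(K+H-1)\log H}{\gamma\,\hat c}.$$

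**Example 4 (the role of tails).** Let $\vartheta_1<H$, so that $p_\infty=0$. The following distributions of $\vartheta_2$ all have mean $1$, but their worst cases in (18) differ markedly.

| Law of $\vartheta_2$ | $G_2(s)$ | Limit of $P_{\min}$ |
|---|---|---|
| constant | $s$ | $e^{-t}$ |
| exponential | $s(1-\log s)$ | $\exp(1-e^t)$ |
| Pareto with index $2$ | $\sqrt s$ | $(1-t/2)_+^2$ |

## V. Conclusion

We extended the safety guarantee for cost-minimizing backup policies to systems whose unknown dynamics stay fixed. Under model-wise cost controllability with integrable constants, re-optimizing under the posterior gives explicit bounds for every horizon. In the limit of large cost thresholds, the bound matches the worst case of this controller, and it carries over to a risk-sensitive filter.

The results rely on a correct prior, exact posterior costs and a comparison policy shared by the models. Approximate inference and model-dependent comparison policies remain open.
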